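\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{\textbf{A Short Convergence Proof for the String-Averaging Projected
Subgradient Method}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Censor and Zaslavski proved that the iterates of their String-Averaging
Projected Subgradient Method (SA-PSM) approach the solution set of a convex
minimization problem, uniformly with respect to the initial point, the
subgradients, the strings and the weights. We give a short, self-contained
proof of this theorem. It rests on one observation: an iteration with a small
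step-size either lowers the squared distance to the solution set by a fixed
multiple of the step-size, or ends close to that set. There is no need to show
beforehand that the iterates approach the feasible region, and no convergence
theorem for projection methods is used.
\end{abstract}

\textbf{Keywords and phrases}: Convex minimization, diminishing step-sizes,
dynamic string-averaging, subgradient method, uniform convergence.\bigskip

\textbf{2020 Mathematics Subject Classification (MSC)}: 65K10, 90C25

\section{Introduction\label{sec:intro}}

\textbf{The problem}: Let $\phi:R^{J}\rightarrow R$ be a convex function and
let $C_{1},C_{2},\dots,C_{m}$ be closed convex sets in the Euclidean space
$R^{J}$ whose intersection $C$ is nonempty. The String-Averaging Projected
Subgradient Method (SA-PSM) of Censor and Zaslavski \cite{cz14} treats the
problem
\begin{equation}
\operatorname*{minimize}\{\phi(x)\mid x\in C\} \label{eq:problem}
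\end{equation}
by following each normalized subgradient step with an average of products of
projections onto the sets $C_{i}$. Their main result, \cite[Theorem 9]{cz14},
says that all iterates from some index $K$ onward lie within $\varepsilon$ of
the solution set $S$, and that one $K$ serves for all runs of the method with
the given step-sizes.

\textbf{Motivation}: The iterates need not belong to $C$. Their objective
values can therefore fall below the optimal value, and then a subgradient step
may lead away from $S$. The usual remedy is an argument in two stages. One
first proves that the iterates approach $C$, and only afterwards that they
approach $S$. It is natural to ask whether the first stage can be dropped.

\textbf{Contribution}: We show that it can. For all sufficiently small
step-sizes $\alpha_{k}$ we prove directly that
\begin{equation}
d(x^{k+1},S)^{2}\leq\max\{\varepsilon^{2},\;d(x^{k},S)^{2}-\delta\alpha_{k}\},
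\label{eq:key}
\end{equation}
where $d$ denotes distance and $\delta>0$ does not depend on the run. The
reason is that a failure to gain $\delta\alpha_{k}$ yields a single inequality,
(\ref{eq:stall}) below, which bounds both the infeasibility and the excess
objective value at that same iteration. Iterating (\ref{eq:key}) gives the full
theorem, uniformity included. The only results taken from the literature are
the basic inequality for a metric projection and the textbook regularity
properties of a finite convex function.

\textbf{Relation with previous works}: The theorem is not new, and the
ingredients of our proof have precedents, which we now describe. What we add is
their combination into the one-step estimate (\ref{eq:key}).

\textbf{Censor and Zaslavski:} The proof in \cite{cz14} starts from the
convergence theorem of \cite{cz13} for Dynamic String-Averaging Projection
(DSAP) methods. It extends that theorem to inexact iterates by comparing them
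with exact ones, and so obtains asymptotic feasibility. It then uses a descent
lemma and two arguments by contradiction to show that the iterates enter a
neighborhood of $S$ and never leave a larger one. This last pattern, which
(\ref{eq:key}) condenses, is classical for subgradient methods; see
\cite{shor}. Censor, Zaknoon and Zaslavski \cite[Theorems 5.5 and 6.1]{czz}
follow the same two stages for a fixed nonexpansive operator.

\textbf{Helou Neto and De Pierro, and Cegielski et al.:} Asymptotic feasibility
is also a separate result in \cite[Proposition 2.1]{hdp} and, for variational
inequalities, in \cite[Lemma 4.3]{cgrz}. Oliveira, Helou and Costa
\cite[Remark 3.1]{ohc} explain how averaged strings of feasibility operators
fit the framework of \cite{hdp}. Our Lemma \ref{lem:strings} is a standard
estimate of the kind used there and in \cite{cz13}, and we prove it in full.

\textbf{Maing\'{e}, Nedi\'{c} and Iiduka:} The idea of examining the iterations
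at which a distance fails to decrease is familiar from the work of Maing\'{e}
\cite{mainge}. Inequalities that carry a subgradient term together with a
squared feasibility residual appear in Nedi\'{c} \cite{nedic} and in Iiduka
\cite[Lemma 3.1]{iiduka}. The arguments of \cite{mainge,iiduka} treat one
sequence at a time, distinguish an eventually monotone case from a nonmonotone
one, and pass to subsequences. Measuring the decrease against $\delta\alpha_{k}$
lets us avoid these steps.

\textbf{Paper layout}: Section \ref{sec:dsap} defines the DSAP operators and
proves the estimates that we need for them. Section \ref{sec:sa-psm} recalls the
SA-PSM, and Section \ref{sec:main} contains the theorem and its proof.

\section{The dynamic string-averaging projection operators\label{sec:dsap}}

We keep the notation of \cite{cz14}. Thus $B(0,r)$ is the closed ball of radius
$r$ about the origin, $d(x,E):=\inf\{\Vert x-y\Vert\mid y\in E\}$, and $P_{i}$
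is the metric projection onto $C_{i}$. Recall (see, e.g., \cite[Chapter
4]{bc}) that
\begin{equation}
\Vert P_{i}(y)-z\Vert^{2}\leq\Vert y-z\Vert^{2}-\Vert P_{i}(y)-y\Vert^{2}
\quad\text{for all }y\in R^{J},\;z\in C_{i}. \label{eq:proj}
\end{equation}
Throughout the paper, $C=\cap_{i=1}^{m}C_{i}$ is nonempty and $M>0$ is such that
at least one $C_{i}$ is contained in $B(0,M)$. In particular,
$C\subseteq B(0,M)$.

An \textit{index vector}, or \textit{string}, is a finite sequence
$t=(t_{1},t_{2},\dots,t_{q})$ with entries in $\{1,2,\dots,m\}$. Given a finite
set $\Omega$ of strings and positive weights $w(t)$, $t\in\Omega$, that sum to
one, put
\begin{equation}
P[t]:=P_{t_{q}}\cdots P_{t_{2}}P_{t_{1}}\quad\text{and}\quad
P_{\Omega,w}:=\sum_{t\in\Omega}w(t)P[t].
\end{equation}

\begin{definition}
\label{def:class}Let $\Delta\in(0,1/m)$ and an integer $\bar{q}\geq m$ be given.
The class $\mathcal{M}_{\ast}$ consists of the pairs $(\Omega,w)$ such that
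every index $i\in\{1,2,\dots,m\}$ occurs in some string of $\Omega$, and every
$t\in\Omega$ has length at most $\bar{q}$ and weight $w(t)\geq\Delta$. Such a
pair belongs to $\mathcal{M}_{\ast\ast}$ if, moreover, every $t\in\Omega$
contains an index $i$ with $C_{i}\subseteq B(0,M)$.
\end{definition}

Nothing is lost by using the same $M$ for all pairs, since one ball contains all
the bounded sets among $C_{1},C_{2},\dots,C_{m}$. We measure infeasibility by
\begin{equation}
\rho(y):=\frac{\Delta}{\bar{q}}\max_{1\leq i\leq m}d(y,C_{i})^{2},
\end{equation}
a continuous nonnegative function that vanishes exactly on $C$.

\begin{lemma}
\label{lem:strings}For all $(\Omega,w)\in\mathcal{M}_{\ast\ast}$, $y\in R^{J}$
and $z\in C$,
\begin{align}
\Vert P_{\Omega,w}(y)-z\Vert &  \leq2M,\label{eq:bounded}\\
\Vert P_{\Omega,w}(y)-z\Vert^{2}  &  \leq\Vert y-z\Vert^{2}-\rho(y).
\label{eq:fejer}
\end{align}
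\end{lemma}

\begin{proof}
For $t=(t_{1},t_{2},\dots,t_{q})\in\Omega$, let $y^{0}:=y$ and
$y^{j}:=P_{t_{j}}(y^{j-1})$, so that $y^{q}=P[t](y)$. By (\ref{eq:proj}),
$\Vert y^{j}-z\Vert$ is nonincreasing in $j$. Both $z$ and one of the points
$y^{j}$ lie in $B(0,M)$, hence $\Vert P[t](y)-z\Vert\leq2M$. Averaging over $t$
gives (\ref{eq:bounded}).

If $i$ occurs in $t$, then one of the points $y^{j}$ lies in $C_{i}$. The
triangle inequality, the Cauchy--Schwarz inequality and (\ref{eq:proj}) give
\begin{equation}
d(y,C_{i})^{2}\leq\bar{q}\sum_{j=1}^{q}\Vert y^{j}-y^{j-1}\Vert^{2}
\leq\bar{q}\left(\Vert y-z\Vert^{2}-\Vert P[t](y)-z\Vert^{2}\right).
\label{eq:path}
\end{equation}
Since the squared norm is convex,
\begin{equation}
\Vert y-z\Vert^{2}-\Vert P_{\Omega,w}(y)-z\Vert^{2}\geq\sum_{t\in\Omega}
w(t)\left(\Vert y-z\Vert^{2}-\Vert P[t](y)-z\Vert^{2}\right).
\end{equation}
Every term of this sum is nonnegative. Some string contains an index $i$ that
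maximizes $d(y,C_{i})$, and by (\ref{eq:path}) its term is at least $\rho(y)$.
\end{proof}

\section{The string-averaging projected subgradient method\label{sec:sa-psm}}

The following is \cite[Algorithm 4]{cz14}, with its two cases written as one
formula.

\begin{algorithm}
\label{alg:sa-psm}\textbf{The SA-PSM of Censor and Zaslavski}

\textbf{(0) Initialization}: Take step-sizes
$\{\alpha_{k}\}_{k=0}^{\infty}\subset(0,1]$ and any $x^{0}\in R^{J}$.

\textbf{(1) Iterative step}: If $0\in\partial\phi(x^{k})$, put $s^{k}=u^{k}=0$.
Otherwise take any $s^{k}\in\partial\phi(x^{k})$ and put
$u^{k}=s^{k}/\Vert s^{k}\Vert$. Then choose
$(\Omega_{k},w_{k})\in\mathcal{M}_{\ast}$ and let
\begin{equation}
x^{k+1}=P_{\Omega_{k},w_{k}}(x^{k}-\alpha_{k}u^{k}).
\end{equation}
\end{algorithm}

In both cases
\begin{equation}
s^{k}\in\partial\phi(x^{k}),\qquad s^{k}=\Vert s^{k}\Vert u^{k},\qquad
\Vert u^{k}\Vert\leq1, \label{eq:direction}
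\end{equation}
and we use nothing else about the directions.

\section{Main convergence result and its short proof\label{sec:main}}

A finite convex function on $R^{J}$ is continuous and has a subgradient at every
point, and its subgradients are uniformly bounded on bounded sets
\cite[Corollary 10.1.1, Theorems 23.4 and 24.7]{rock}. As $C$ is nonempty and
compact, so is the solution set $S:=SOL(\phi,C)$ of (\ref{eq:problem}). We
denote the optimal value by $\phi^{\ast}$.

\begin{theorem}
\label{thm:main}\textnormal{(Censor and Zaslavski \cite[Theorem 9]{cz14})}
Let $C_{1},C_{2},\dots,C_{m}\subseteq R^{J}$ be closed convex sets with nonempty
intersection, one of which is contained in $B(0,M)$, and let
$\phi:R^{J}\rightarrow R$ be convex. Suppose that
\begin{equation}
\{\alpha_{k}\}_{k=0}^{\infty}\subset(0,1],\qquad
\lim_{k\rightarrow\infty}\alpha_{k}=0,\qquad
\sum_{k=0}^{\infty}\alpha_{k}=\infty. \label{eq:steps}
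\end{equation}
Then there is a number $\bar{L}$, and for each $\varepsilon>0$ an integer $K$,
such that every sequence produced by Algorithm \ref{alg:sa-psm} with
$(\Omega_{k},w_{k})\in\mathcal{M}_{\ast\ast}$ for $k\geq1$ satisfies
\begin{equation}
d(x^{k},S)\leq\varepsilon\quad\text{and}\quad
\phi(x^{k})\leq\phi^{\ast}+\varepsilon\bar{L}\quad\text{for all }k\geq K.
\end{equation}
\end{theorem}

Put $B:=B(0,3M+1)$ and fix $\bar{L}\geq2M+1$ that bounds the norms of all
subgradients of $\phi$ at points of $B$. The subgradient inequality gives
\begin{equation}
\phi(a)-\phi(b)\leq\bar{L}\Vert a-b\Vert\quad\text{for all }a,b\in B.
\label{eq:lip}
\end{equation}
For a sequence as in the theorem, write $d_{k}:=d(x^{k},S)$. By
(\ref{eq:bounded}) with any $z\in S$,
\begin{equation}
d_{k}\leq2M\quad\text{and}\quad\Vert x^{k}\Vert\leq3M\quad
\text{for all }k\geq2. \label{eq:apriori}
\end{equation}
The next lemma is the one-step estimate announced in the Introduction.

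\begin{lemma}
\label{lem:step}For each $\varepsilon>0$ there is a $\delta\in(0,1]$ such that,
for every sequence as in Theorem \ref{thm:main} and every $k\geq2$ with
$\alpha_{k}\leq\delta$,
\begin{equation}
d_{k+1}^{2}\leq\max\{\varepsilon^{2},\;d_{k}^{2}-\delta\alpha_{k}\}.
\end{equation}
\end{lemma}

\begin{proof}
The continuous function $\max\{\rho,\phi-\phi^{\ast}\}$ is positive outside $S$,
so it has a positive lower bound on the compact set
$\{y\in B\mid d(y,S)\geq\varepsilon\}$. Hence there is a $\delta\in(0,1]$ such
that, for $y\in B$,
\begin{equation}
\rho(y)\leq2\bar{L}\delta\ \text{ and }\ \phi(y)-\phi^{\ast}\leq2\bar{L}\delta
\quad\Longrightarrow\quad d(y,S)<\varepsilon. \label{eq:delta}
\end{equation}

Let $k\geq2$ and $\alpha_{k}\leq\delta$. We assume that
$d_{k+1}^{2}>d_{k}^{2}-\delta\alpha_{k}$ and show that $d_{k+1}<\varepsilon$.
Let $z$ be a point of $S$ nearest to $x^{k}$, and put
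\[
y:=x^{k}-\alpha_{k}u^{k},\qquad\beta:=\langle u^{k},x^{k}-z\rangle.
\]
By (\ref{eq:apriori}), $x^{k},y\in B$ and $|\beta|\leq2M$. Using
(\ref{eq:fejer}) and $\alpha_{k}^{2}\leq\delta\alpha_{k}$, we get
\[
d_{k}^{2}-\delta\alpha_{k}<d_{k+1}^{2}\leq\Vert y-z\Vert^{2}-\rho(y)
\leq d_{k}^{2}-2\alpha_{k}\beta+\delta\alpha_{k}-\rho(y),
\]
and therefore
\begin{equation}
0\leq\rho(y)<2\alpha_{k}(\delta-\beta). \label{eq:stall}
\end{equation}
This inequality supplies both hypotheses of (\ref{eq:delta}). First, it gives
\[
\rho(y)\leq2\delta(1+2M)\leq2\bar{L}\delta.
\]
Second, it forces $\beta<\delta$. By (\ref{eq:direction}),
\[
\phi(x^{k})-\phi^{\ast}\leq\langle s^{k},x^{k}-z\rangle
=\Vert s^{k}\Vert\beta\leq\bar{L}\delta,
\]
and so $\phi(y)-\phi^{\ast}\leq2\bar{L}\delta$ by (\ref{eq:lip}). Thus
$d(y,S)<\varepsilon$. Finally, (\ref{eq:fejer}), applied with a point of $S$
nearest to $y$, shows that $d_{k+1}\leq d(y,S)<\varepsilon$.
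\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\delta$ from Lemma \ref{lem:step}. By (\ref{eq:steps}) there are integers
$K>N\geq2$ such that
\begin{equation}
\alpha_{k}\leq\delta\ \text{ for all }k\geq N\qquad\text{and}\qquad
\delta\sum_{j=N}^{K-1}\alpha_{j}\geq4M^{2}.
\end{equation}
These choices do not depend on $x^{0}$, on the subgradients $s^{k}$ or on the
pairs $(\Omega_{k},w_{k})$. Starting from $d_{N}\leq2M$, Lemma \ref{lem:step}
and induction give
\begin{equation}
d_{k}^{2}\leq\max\Big\{\varepsilon^{2},\;4M^{2}-\delta\sum_{j=N}^{k-1}
\alpha_{j}\Big\}\quad\text{for all }k\geq N.
\end{equation}
For $k\geq K$ the second entry is nonpositive, so $d_{k}\leq\varepsilon$. Then
(\ref{eq:lip}) yields
$\phi(x^{k})-\phi^{\ast}\leq\bar{L}d_{k}\leq\varepsilon\bar{L}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bc}H.H. Bauschke and P.L. Combettes, \textit{Convex Analysis and
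Monotone Operator Theory in Hilbert Spaces}, Springer, New York, 2011.

\bibitem{cgrz}A. Cegielski, A. Gibali, S. Reich and R. Zalas, An algorithm for
solving the variational inequality problem over the fixed point set of a
quasi-nonexpansive operator in Euclidean space, \textit{Numerical Functional
Analysis and Optimization} \textbf{34} (2013), 1067--1096. arXiv:1304.0690.

\bibitem{czz}Y. Censor, M. Zaknoon and A.J. Zaslavski, Data-compatibility of
algorithms, \textit{Journal of Applied and Numerical Optimization} \textbf{3}
(2021), 21--41. arXiv:1911.11389.

\bibitem{cz13}Y. Censor and A.J. Zaslavski, Convergence and perturbation
resilience of dynamic string-averaging projection methods,
\textit{Computational Optimization and Applications} \textbf{54} (2013), 65--76.

\bibitem{cz14}Y. Censor and A.J. Zaslavski, String-averaging projected
subgradient methods for constrained minimization, \textit{Optimization Methods
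and Software} \textbf{29} (2014), 658--670. arXiv:1308.6378.

\bibitem{hdp}E.S. Helou Neto and A.R. De Pierro, Incremental subgradients for
constrained convex optimization: A unified framework and new methods,
\textit{SIAM Journal on Optimization} \textbf{20} (2009), 1547--1572.

\bibitem{iiduka}H. Iiduka, Convergence analysis of iterative methods for
nonsmooth convex optimization over fixed point sets of quasi-nonexpansive
mappings, \textit{Mathematical Programming} \textbf{159} (2016), 509--538.
arXiv:1510.06148.

\bibitem{mainge}P.-E. Maing\'{e}, Strong convergence of projected subgradient
methods for nonsmooth and nonstrictly convex minimization, \textit{Set-Valued
Analysis} \textbf{16} (2008), 899--912.

\bibitem{nedic}A. Nedi\'{c}, Random algorithms for convex minimization problems,
\textit{Mathematical Programming} \textbf{129} (2011), 225--253.

\bibitem{ohc}R.M. de Oliveira, E.S. Helou and E.F. Costa, String-averaging
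incremental subgradients for constrained convex optimization with applications
to reconstruction of tomographic images, \textit{Inverse Problems} \textbf{32}
(2016), 115014. arXiv:1610.05823.

\bibitem{rock}R.T. Rockafellar, \textit{Convex Analysis}, Princeton University
Press, Princeton, NJ, 1970.

\bibitem{shor}N.Z. Shor, \textit{Minimization Methods for Non-Differentiable
Functions}, Springer, Berlin, 1985.

\end{thebibliography}

\end{document}
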